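# Accelerated Convergence Rates of Log-Linear Policy Gradient Methods with Arbitrary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Aghaei, de Andrade, Lin and Vaswani proved that the best iterate of projected policy gradient with log-linear policies has suboptimality $\mathcal O(\sqrt{1/T+b})$, where $b$ is a projection bias. Their bound requires the probabilities of optimal actions to stay away from zero. We add a momentum term to their method and prove the bound $\mathcal O(1/T^2+\sqrt b)$. The $1/T^2$ term measures the gap to the limiting value, and it holds for every finite discounted MDP, every feature matrix and every initialization. With full-support starts and unique optimal actions, the bias term vanishes once it is below an explicit threshold. We also obtain a last-iterate rate of $\mathcal O(1/T)$ without momentum, and an almost sure rate of $\mathcal O(\log T/\sqrt T)$ with momentum and one rollout per iteration. The proofs rest on a strengthened Łojasiewicz inequality: near each of its values, the objective has a bounded Lipschitz vector field that plays the role of $\theta^*-\theta$ in concave optimization. The rates are asymptotic, with instance-dependent constants.

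## 1 Motivation

On a smooth concave function, gradient ascent converges at rate $1/T$, momentum improves this to $1/T^2$, and stochastic gradients give $1/\sqrt T$. The value of a log-linear policy is not concave, and its supremum is often approached only as the parameters diverge. Known rates for policy gradient (PG) methods therefore rely on tabular policies or on conditions on the features.

The main theorem of Aghaei et al. allows general features. It treats each update as a tabular step followed by a projection, and charges the projection to a bias term. This gives an optimization error of order $T^{-1/2}$. The bound is vacuous if the probability of an optimal action tends to zero at even one state, which can easily happen when states share features.

We show that all three rates of concave optimization hold for log-linear policies, with no assumption on the features. They are rates toward the limiting value of the run, since a gradient method can end at a suboptimal value [Lin et al., 2025]. We bound the remaining gap separately. The bound has the same form as that of Aghaei et al., and we give a condition under which the gap is zero.

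## 2 Problem Formulation

Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be a finite MDP with rewards in $[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. Logits $z\in\mathbb R^{\mathcal S\times\mathcal A}$ define the policy $p_z(a|s)\propto e^{z(s,a)}$. Write $V(z)$ for its value from $\rho$, $A^z$ for its advantage function, and $d^z_\rho$ for its normalized state occupancy. The policy gradient theorem [Sutton et al., 1999] gives

$$[\nabla V(z)]_{s,a}=\frac{d_\rho^z(s)\,p_z(a|s)\,A^z(s,a)}{1-\gamma}.\tag{1}$$

A log-linear policy has $z=\Phi\theta$, where $\Phi$ has rows $\phi(s,a)\in\mathbb R^d$. Let $P$ be the orthogonal projection onto the range of $\Phi$. Our algorithms depend on $\Phi$ only through $P$, so we take $\Phi^\top\Phi=I$ without loss of generality. Norms are Euclidean unless marked otherwise. With $J^*$ the optimal value of the MDP, put

$$J(\theta)=V(\Phi\theta),\qquad \widehat J=\sup_\theta J(\theta),\qquad \delta(\theta)=J^*-J(\theta).$$

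Fix a deterministic optimal policy $a^*$ with occupancy $d^*_\rho$, and let $L=8/(1-\gamma)^3$. For $z=\Phi\theta$ and $z^+=z+\nabla V(z)/L$, the *Łojasiewicz coefficient* and the *projection bias* are

$$\mu(\theta)=\frac{\min_s p_z(a^*(s)|s)}{\sqrt{|\mathcal S|}\,\|d^*_\rho/d^z_\rho\|_\infty},\qquad b(\theta)=|V(z^+)-V(Pz^+)|.$$

Along a run $(\theta_t)$ we write $J_t=J(\theta_t)$, $g_t=\nabla J(\theta_t)$, $\mu=\inf_t\mu(\theta_t)$ and $b=\liminf_t b(\theta_t)$. Theorem 4.3 of Aghaei et al. states that projected PG satisfies

$$\min_{t<T}\delta(\theta_t)\le\frac1\mu\sqrt{\frac{2L}{T}\Big(\delta(\theta_0)+\sum_{t<T}b(\theta_t)\Big)}.\tag{2}$$

The limit inferior of the right side is at least $\sqrt{2Lb}/\mu$. When $J_t$ converges to $J_\infty$, we call $\delta_\infty=J^*-J_\infty$ the *floor* of the run.

## 3 Related Work

**Table 1:** Optimization error of unregularized PG methods.

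| Work | Setting | Gradient | Rate | Measured against |
|---|---|---|---|---|
| Mei et al. [2020] | tabular | exact | $\Theta(1/T)$ | optimum |
| Chen et al. [2024] | tabular, momentum | exact | $\tilde{\mathcal O}(1/T^2)$ | optimum |
| Lin et al. [2025] | log-linear bandits, feature conditions | exact, inexact | $\mathcal O(1/T)$ | optimum |
| Aghaei et al. | log-linear MDPs, $\mu>0$ | exact | $\mathcal O(T^{-1/2})$ | optimum minus bias |
| | | inexact | $\mathcal O(T^{-1/3})$ | optimum minus bias |
| Theorem 4.4 | all features and MDPs | exact | $\mathcal O(1/T)$ | optimum minus floor |
| **Theorem 4.6** | same, momentum | exact | $\mathcal O(1/T^2)$ | optimum minus floor |
| Theorem 4.7 | same, momentum | inexact | $\mathcal O(\log T/\sqrt T)$ | optimum minus floor |

Table 1 collects the closest results. The lower bound of Mei et al. [2020] applies to projected PG with $\Phi=I$, so that method cannot beat $1/T$ in general. For log-linear policies, Mei et al. [2023] and Lin et al. [2025] study global convergence in bandits whose features preserve the reward ordering and satisfy further geometric conditions.

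Linear rates are known in other settings. They hold for normalized tabular PG [Mei et al., 2021], for natural PG up to an approximation error [Yuan et al., 2023], and for entropy-regularized gradient flow under realizability [Chen et al., 2026].

With sampled gradients, Yuan et al. [2022] obtain $\tilde{\mathcal O}(T^{-1/3})$ under an assumed weak gradient domination. Weissmann et al. [2024] prove almost sure rates arbitrarily close to $T^{-1/3}$ for the stochastic heavy ball under such an assumption. Fatkhullin et al. [2023] and Barakat et al. [2023] reach $\tilde{\mathcal O}(T^{-1/2})$ by variance reduction, assuming Fisher non-degeneracy or overparameterization. We use neither variance reduction nor these assumptions.

Several of our tools come from elsewhere. Proving gradient inequalities along definable curves is classical [Kurdyka, 1998, Kurdyka et al., 2000], and Ji and Telgarsky [2020] and Kranz et al. [2025] apply o-minimality to diverging gradient flows. Our new step is to apply the curve argument to several points at once and then invoke the selection theorem of Fefferman and Shvartsman [2018]. The resulting property generalizes quasar-convexity, which is known to permit acceleration [Hinder et al., 2020].

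Our algorithm is the heavy ball of Polyak [1964] with speed-dependent friction, a damping studied by Attouch et al. [2023]. Marumo and Takeda [2024] use the trapezoidal rule to analyze nonconvex momentum methods, as we do. Lemma 4.5 is a discrete form of the virial argument from mechanics.

## 4 Main Results

### 4.1 Algorithms

Both methods start from $z_0=\Phi\theta_0$. The first is that of Aghaei et al.

> **Algorithm 1: Projected PG**
>
> For $t=0,\dots,T-1$:
> - Improvement: $z_{t+1/2}=z_t+\nabla V(z_t)/L$
> - Projection: $z_{t+1}=Pz_{t+1/2}$
>
> Output $z_T$.

> **Algorithm 2: Projected Momentum PG**
>
> Take step sizes $\eta_1\ge\eta_2\ge\cdots$, and set $\tilde m_0=0$, $\ell_0=0$. For $t=0,\dots,T-1$:
> - Momentum: $\tilde m_{t+1}=(1-\ell_t)\tilde m_t+\widehat{\nabla V}(z_t)$
> - Improvement: $z_{t+1/2}=z_t+\eta_{t+1}\tilde m_{t+1}$
> - Projection: $z_{t+1}=Pz_{t+1/2}$, and $\ell_{t+1}=\|z_{t+1}-z_t\|$
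>
> Output $(z_{T-1}+z_T)/2$.

Here $\widehat{\nabla V}$ is the gradient or an estimate of it. Each iteration uses one gradient and one projection. With $m_t=\Phi^\top\tilde m_t$ and $\widehat g_t=\Phi^\top\widehat{\nabla V}(z_t)$, Algorithm 2 reads

$$m_{t+1}=(1-\ell_t)m_t+\widehat g_t,\qquad\theta_{t+1}=\theta_t+\eta_{t+1}m_{t+1},\qquad\ell_t=\eta_t\|m_t\|,\tag{3}$$

and its output is $\bar\theta_T=(\theta_{T-1}+\theta_T)/2$. We will always have $\eta_{t+1}\|\widehat g_t\|\le1/4$. By induction,

$$\ell_{t+1}\le(1-\ell_t)\ell_t+\eta_{t+1}\|\widehat g_t\|\le1/2.\tag{4}$$

### 4.2 Convergence Rates

#### 4.2.1 Projected PG with Exact Evaluation

**Lemma 4.1** (Smoothness). *In any unit direction, the first three derivatives of $V$ and of $J$ are bounded in absolute value by $\sqrt2/(1-\gamma)^2$, $L$ and $M:=34/(1-\gamma)^4$, respectively.*

The calculation is in Appendix B. The next lemma is the source of all our rates.

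**Lemma 4.2** (Lipschitz Łojasiewicz field). *For every $v\in\mathbb R$ there are $\epsilon>0$, $C\ge1$ and a map $X:\mathcal U\to\mathbb R^d$, where $\mathcal U=\{\theta:|J(\theta)-v|<\epsilon\}$, such that for all $\theta,\theta'\in\mathcal U$,*

$$\|X(\theta)\|\le C,\qquad\|X(\theta)-X(\theta')\|\le C\|\theta-\theta'\|,$$

$$\langle X(\theta),\nabla J(\theta)\rangle=\lambda(\theta)\,(v-J(\theta))\quad\text{for some }\lambda(\theta)\in[1,C].$$

The set $\mathcal U$ may be unbounded. The proof uses three published facts. Call a set or function *definable* if it is described by a first-order formula built from real constants, $+$, $\times$, $<$ and the real powers $y\mapsto y^c$ on $(0,\infty)$. This structure is o-minimal and polynomially bounded [Miller, 1994], which gives the first two facts [van den Dries and Miller, 1996, Section 4].

- **(F1)** If a definable subset of $(0,1)\times\mathbb R^k$ has a nonempty fiber over every $u\in(0,1)$, then it contains the graph of a definable map $(0,1)\to\mathbb R^k$.
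- **(F2)** A definable $f:(0,1)\to\mathbb R$ is $C^1$ near $0$. Either it vanishes near $0$, or $f(u)\sim cu^\alpha$ as $u\to0$ for some $c\ne0$ and $\alpha\in\mathbb R$. In the second case $uf'(u)/f(u)\to\alpha$. (This ratio is definable, so it has a limit, which l'Hôpital's rule identifies.)
- **(F3)** [Fefferman and Shvartsman, 2018, Theorem 1.1] Let $F$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that on every set of at most $2^d$ points, $F$ has a $K$-Lipschitz selection. Then $F$ has a $\Gamma_dK$-Lipschitz selection on the whole space, where $\Gamma_d$ depends only on $d$.

*Proof of Lemma 4.2.* Use the coordinates $y_k=e^{\theta_k}$. By the Bellman equations, $J$ and $\nabla J$ are rational functions of the quantities $e^{\langle\phi(s,a),\theta\rangle}=\prod_ky_k^{\phi_k(s,a)}$. Hence they are definable functions of $y$. So is

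$$\varrho(\theta,\theta'):=\max_k|\tanh(\theta_k-\theta'_k)|=\max_k\frac{|y_k^2-y_k'^2|}{y_k^2+y_k'^2},$$

and $\varrho(\theta,\theta')\le\|\theta-\theta'\|$. For $K\ge1$, define the compact convex set

$$F_K(\theta)=\{x:\ \|x\|\le K,\ \ \langle x,\nabla J(\theta)\rangle=\lambda(v-J(\theta))\text{ for some }\lambda\in[1,K]\}.$$

Call a tuple $(\theta^1,\dots,\theta^{2^d})$, with repetitions allowed, *$K$-good* if there are $x^i\in F_K(\theta^i)$ with $\|x^i-x^j\|\le K\varrho(\theta^i,\theta^j)$ for all $i,j$. This is a definable condition on $K$ and the $y$-coordinates of the tuple. It is preserved when $K$ increases.

We claim that for some $u\in(0,1)$, every tuple with $\max_i|J(\theta^i)-v|<u$ is $(1/u)$-good. The claim proves the lemma: take $\epsilon=u$ and apply (F3) to $F_{1/u}$ on $\mathcal U$ with the Euclidean metric.

Suppose the claim is false. By (F1) we can choose a counterexample $(\theta^i(u))_i$ for each $u$ so that every $y^i_k(u)$ is definable. For small $u$, set

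$$x^i(u)=-2u\,\frac{d\theta^i}{du}.$$

We check the three requirements of goodness as $u\to0$.

*Size.* We have $x^i_k=-2u\,(y^i_k)'/y^i_k$, which has a finite limit by (F2).

*Inner product.* Let $f_i(u)=v-J(\theta^i(u))$. The chain rule gives $\langle x^i,\nabla J(\theta^i)\rangle=2uf_i'$. If $f_i$ vanishes near $0$, the required identity holds with $\lambda=1$. Otherwise $f_i\sim cu^\alpha$, and $|f_i|<u$ forces $\alpha\ge1$. Then $2uf_i'=\lambda_i(u)f_i$ with $\lambda_i(u)\to2\alpha\in[2,\infty)$.

*Differences.* Fix $i,j,k$. The function $h(u)=\tanh(\theta^i_k-\theta^j_k)$ is definable and bounded, so it has a limit. If $h$ vanishes near $0$, then $x^i_k=x^j_k$. If its limit is nonzero, then $|x^i_k-x^j_k|=\mathcal O(1)=\mathcal O(|h|)$. In the remaining case, (F2) gives

$$|x^i_k-x^j_k|=\frac{2|uh'|}{1-h^2}=\mathcal O(|h|).$$

Thus there is a single constant $K$ such that the tuple is $K$-good for all small $u$. This contradicts its choice once $1/u\ge K$. ∎

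By Cauchy–Schwarz, Lemma 4.2 implies

$$\|\nabla J(\theta)\|\ge|v-J(\theta)|/C\quad\text{whenever }|J(\theta)-v|<\epsilon.\tag{5}$$

For $v=\widehat J$, this is a local form of the inequality sought in Appendix E.3 of Aghaei et al.

Let $\mathcal C$ be the set of limits of $J$ along sequences on which $\nabla J\to0$. By (5), every real $v$ has a neighborhood containing no point of $\mathcal C\setminus\{v\}$. Since $\mathcal C$ is bounded, **$\mathcal C$ is finite**.

**Lemma 4.3** (Floor). *Let $(\theta_t)$ be any sequence with $g_t\to0$ and $J_t\to J_\infty$.*

*(a) If $\mu>0$, then $\delta_\infty\le\sqrt{2Lb}/\mu$.*

*(b) Suppose that $\rho_{\min}=\min_s\rho(s)$ and $\Delta=\min_{s,\,a\ne a^*(s)}[V^*(s)-Q^*(s,a)]$ are positive. Then $\delta_\infty=0$ or $\delta_\infty\ge\rho_{\min}\Delta/2$. In particular, $\delta_\infty=0$ whenever $b<(\mu\rho_{\min}\Delta)^2/(8L)$.*

The proof is in Appendix C. We can now improve (2) without changing the algorithm.

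**Theorem 4.4** (Projected PG). *For every MDP, feature matrix and initialization, Algorithm 1 has $g_t\to0$ and $J_t\uparrow J_\infty$, and*

$$\delta(\theta_T)\le\delta_\infty+\mathcal O(1/T).$$

*The floor $\delta_\infty$ satisfies Lemma 4.3.*

*Proof.* The update is $\theta_{t+1}=\theta_t+g_t/L$, so $J_{t+1}-J_t\ge\|g_t\|^2/(2L)$. This gives both limits. Let $f_t=J_\infty-J_t$, which we may assume is positive. For large $t$, (5) with $v=J_\infty$ yields

$$\frac1{f_{t+1}}-\frac1{f_t}\ge\frac{f_t-f_{t+1}}{f_t^2}\ge\frac1{2LC^2}.$$

Summing over $t$ finishes the proof. ∎

#### 4.2.2 Projected Momentum PG with Exact Evaluation

Inequality (5) bounds each gradient from below, but successive gradients can still cancel inside the momentum. The Lipschitz property of $X$ limits this cancellation: a run that moves slowly for a long time must have a small average gap.

For $n\ge1$, define the weights $\omega_t=n^{-2}\max\{0,\,n-|t-2n|\}$, which sum to one. Let $Z_t=\sum_{k<t}(\widehat g_k-g_k)$ be the accumulated gradient error.

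**Lemma 4.5** (Averaging). *Let $v,\epsilon,C$ be as in Lemma 4.2. If a run of (3) has $|J_t-v|<\epsilon$ for $n\le t\le3n$, then*

$$\sum_t\omega_t(v-J_t)\le\frac{2C}n\sum_{t=n+1}^{3n}\Big[(J_t-v)_++\Big(\ell_t+\frac1n\Big)\big(\|m_t\|+\|Z_t\|\big)\Big].$$

*Proof.* Put $X_t=X(\theta_t)$ and $q_t=m_t-Z_t$. By (3),

$$g_t=q_{t+1}-q_t+\ell_tm_t.\tag{6}$$

Since $\omega_n=\omega_{3n}=0$, summation by parts gives

$$\sum_{t=n}^{3n}\omega_t\langle X_t,g_t\rangle=\sum_{t=n+1}^{3n}\Big[\langle\omega_{t-1}X_{t-1}-\omega_tX_t,\,q_t\rangle+\omega_t\ell_t\langle X_t,m_t\rangle\Big].$$

We have $\omega_t\le1/n$ and $|\omega_t-\omega_{t-1}|\le1/n^2$. Lemma 4.2 therefore gives

$$\|\omega_{t-1}X_{t-1}-\omega_tX_t\|\le\frac Cn\Big(\ell_t+\frac1n\Big),\qquad\omega_t\|X_t\|\le\frac Cn.$$

It also gives $v-J_t\le\langle X_t,g_t\rangle+C(J_t-v)_+$. Combining these bounds proves the claim. ∎

**Theorem 4.6** (Projected Momentum PG). *Fix any finite MDP and any feature matrix. Run Algorithm 2 with exact gradients and a constant step size $0<\eta\le(1-\gamma)^4/34$. There are constants $C_*$ and $\epsilon_0>0$, independent of the initialization, such that the following hold.*

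*(a) For every $\theta_0$, we have $g_t\to0$ and $J_t\to J_\infty\ge J(\theta_0)$. For all sufficiently large $T$,*

$$\delta(\bar\theta_T)\le\delta_\infty+\frac{C_*}{T^2}.$$

*The floor $\delta_\infty$ satisfies Lemma 4.3. In particular, if $\mu>0$, the right side is at most $\sqrt{2Lb}/\mu+C_*/T^2$.*

*(b) If $J(\theta_0)>\widehat J-\epsilon_0$, then $\widehat J-J(\bar\theta_T)\le C_*/T^2$ for every $T\ge1$.*

*Proof.* Let $\sigma_t=\eta m_t$ be the displacement, so that $\ell_t=\|\sigma_t\|$ and

$$\sigma_{t+1}=(1-\ell_t)\sigma_t+\eta g_t.\tag{7}$$

Set $\ell_{-1}=0$. Lemma 4.1 gives $\eta M\le1$, $\eta L\le1/4$ and $\eta\|g_t\|\le1/4$. Hence $\ell_t\le1/2$ by (4).

*Step 1: a monotone energy.* The error bound for the trapezoidal rule gives

$$J_{t+1}-J_t\ge\tfrac12\langle g_t+g_{t+1},\sigma_{t+1}\rangle-\tfrac M{12}\ell_{t+1}^3.$$

Define $W_t=J_t-\frac12\langle g_t,\sigma_t\rangle-\ell_t^2/(2\eta)$. Then

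$$\begin{aligned}2\eta(W_{t+1}-W_t)&\ge\langle\eta g_t-\sigma_{t+1}+\sigma_t,\ \sigma_t+\sigma_{t+1}\rangle-\tfrac16\ell_{t+1}^3\\&=\ell_t\langle\sigma_t,\sigma_t+\sigma_{t+1}\rangle-\tfrac16\ell_{t+1}^3.\end{aligned}\tag{8}$$

For $t\ge1$, subtracting two consecutive instances of (7) yields

$$\sigma_{t+1}=(2-\ell_t)\sigma_t-(1-\ell_{t-1})\sigma_{t-1}+\eta(g_t-g_{t-1}).$$

Using $\|g_t-g_{t-1}\|\le L\ell_t$ and $\ell_t^2\ell_{t-1}\le\frac23\ell_t^3+\frac13\ell_{t-1}^3$, we obtain

$$\ell_t\langle\sigma_t,\sigma_t+\sigma_{t+1}\rangle\ge(3-\ell_t-\eta L)\ell_t^3-\ell_t^2\ell_{t-1}\ge\tfrac43\ell_t^3-\tfrac13\ell_{t-1}^3.\tag{9}$$

This also holds at $t=0$, where all terms vanish. By (8) and (9), the energy

$$H_t=W_t+\frac{\ell_t^3-2\ell_{t-1}^3}{12\eta}$$

satisfies

$$H_0=J(\theta_0),\qquad H_{t+1}-H_t\ge\frac{5\ell_t^3}{12\eta}\ge\frac{\ell_t^3}{3\eta}.\tag{10}$$

Since $\bar\theta_t=\theta_t-\sigma_t/2$, smoothness gives

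$$J(\bar\theta_t)\ge J_t-\tfrac12\langle g_t,\sigma_t\rangle-\tfrac L8\ell_t^2\ge H_t.\tag{11}$$

*Step 2: convergence.* By (10) and (11), $H_t$ increases to a limit $v\le\widehat J$. Put $\mathcal E_t=v-H_t$. Then

$$\sum_{t\ge n}\ell_t^3\le3\eta\,\mathcal E_n,\tag{12}$$

so $\ell_t\to0$. By (7), $\eta\|g_t\|\le\ell_t+\ell_{t+1}$, so $g_t\to0$. The same inequality gives

$$|J_t-H_t|\lesssim\ell_{t-1}^2+\ell_t^2+\ell_{t+1}^2.\tag{13}$$

Here $\lesssim$ hides constants depending only on $\eta$ and on the constant of Lemma 4.2 at $v$. Thus $J_t\to v$, and $v\in\mathcal C$.

*Step 3: the rate.* For large $n$, Lemma 4.5 applies with $Z_t=0$ and $\|m_t\|=\ell_t/\eta$. Since $H_t\le v$, we have $(J_t-v)_+\le|J_t-H_t|$. The monotonicity of $\mathcal E_t$, (13), and $\ell_t/n\le\ell_t^2+n^{-2}$ now give

$$\mathcal E_{4n}\le\sum_t\omega_t\big(v-J_t+|J_t-H_t|\big)\lesssim\frac1n\sum_{t=n}^{4n}\ell_t^2+\frac1{n^2}.$$

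By Hölder's inequality and (12),

$$\mathcal E_{4n}\lesssim(\mathcal E_n/n)^{2/3}+n^{-2}.$$

In terms of $R_n=n^2\mathcal E_n$, there are therefore constants $c,c'>0$ with

$$R_{4n}\le c\,(R_n^{2/3}+1)\le\tfrac12R_n+c'.\tag{14}$$

Hence $R_n\le3c'$ for all large powers $n$ of $4$. For $n\le T<4n$, (11) gives

$$v-J(\bar\theta_T)\le\mathcal E_T\le\mathcal E_n\le48c'/T^2.$$

The constant $c'$ depends on the initialization only through $v$, which lies in the finite set $\mathcal C$. This proves (a).

For (b), let $\epsilon$ be given by Lemma 4.2 at $\widehat J$, and take $\epsilon_0<\epsilon$. Then $v\in\mathcal C\cap(\widehat J-\epsilon,\widehat J]$, so $v=\widehat J$ by (5). By (12) and (13), $|J_t-v|\lesssim\epsilon_0+\epsilon_0^{2/3}$ for all $t$. For small enough $\epsilon_0$, Lemma 4.5 and (14) thus hold for every $n\ge1$. Since $R_1\le\epsilon_0$, the bound holds for every $T\ge1$ after enlarging $C_*$. ∎

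#### 4.2.3 Projected Momentum PG with Inexact Evaluation

Assume now that $\widehat g_t$ has conditional mean $g_t$ given the past, and that $\|\widehat g_t\|\le G$. The estimator in Algorithm 3 of Aghaei et al. satisfies this with $G=\sqrt2/(1-\gamma)^2$.

A model-free estimator satisfies it with the same $G$. Draw independent times $i,j$, each equal to $k\ge0$ with probability $(1-\gamma)\gamma^k$. Run one rollout and return $(1-\gamma)^{-2}\,r(s_{i+j},a_{i+j})\,\nabla_\theta\log p_{\Phi\theta}(a_i|s_i)$.

**Theorem 4.7** (Inexact Projected Momentum PG). *Run Algorithm 2 with $\eta_t=\eta\,t^{-3/2}$, where $0<\eta\le1/(4G)$. For every MDP, feature matrix and initialization, almost surely $g_t\to0$, $J_t$ converges, and*

$$\delta(\theta_T)\le\delta_\infty+\mathcal O\big(\log T/\sqrt T\big).$$

*The same bound holds for $\bar\theta_T$, and the floor $\delta_\infty$ satisfies Lemma 4.3.*

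The proof is in Appendix A. The optimization error improves on the $T^{-1/3}$ of Aghaei et al. Their stochastic bias term is defined through their own sampled step, so the two floors are not directly comparable in this setting.

## 5 Conclusion and Future Work

For every finite MDP and every feature matrix, projected PG approaches its limiting value at rate $1/T$. With momentum the rate is $1/T^2$, or $\log T/\sqrt T$ with sampled gradients. The projection bias and the coefficient $\mu$ enter only through the floor.

The results have three limitations. First, $\mu$, $b$ and the floor belong to the run being analyzed, and different algorithms may reach different limits. Second, Lemma 4.2 is not constructive, so we have no explicit constants or burn-in time. Long transients do occur, even for tabular PG [Li et al., 2021]. Third, we do not show that the exponent $2$ is optimal. It would be useful to make Lemma 4.2 effective for structured features, and to decide whether adaptive step sizes give a linear rate for all features.

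## References

M. Aghaei, A. de Andrade, Q. Lin, and S. Vaswani. On the convergence rates of log-linear policy gradient methods. Manuscript, Simon Fraser University.

H. Attouch, R. I. Boţ, and E. R. Csetnek. Fast optimization via inertial dynamics with closed-loop damping. *JEMS*, 2023.

A. Barakat, I. Fatkhullin, and N. He. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. In *ICML*, 2023.

Y.-J. Chen, N.-C. Huang, C.-P. Lee, and P.-C. Hsieh. Accelerated policy gradient: On the convergence rates of the Nesterov momentum for reinforcement learning. In *ICML*, 2024.

Z. Chen, D. Šiška, and L. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.

I. Fatkhullin, A. Barakat, A. Kireeva, and N. He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. In *ICML*, 2023.

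C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *GAFA*, 28, 2018.

O. Hinder, A. Sidford, and N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In *COLT*, 2020.

Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. In *NeurIPS*, 2020.

J. Kranz, D. Gallon, S. Dereich, and A. Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572, 2025.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48, 1998.

K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152, 2000.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. In *COLT*, 2021.

M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, and S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.

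N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. *Math. Program.*, 2024.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

J. Mei, Y. Gao, B. Dai, C. Szepesvári, and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. In *ICML*, 2021.

J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, and D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. In *NeurIPS*, 2023.

C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic*, 68, 1994.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. In *NIPS*, 1999.

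L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

S. Weissmann, S. Klein, W. Azizian, and L. Döring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592, 2024.

R. Yuan, R. M. Gower, and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. In *AISTATS*, 2022.

R. Yuan, S. S. Du, R. M. Gower, A. Lazaric, and L. Xiao. Linear convergence of natural policy gradient methods with log-linear policies. In *ICLR*, 2023.

## A Proof of Theorem 4.7

*Step 1: an almost monotone energy.* For $t\ge1$, define

$$K_t=\frac{\eta_t\|m_t\|^2}2=\frac{\ell_t^2}{2\eta_t},\qquad H_t=J_t-K_t,\qquad\xi_t=\eta_{t+1}(1-\ell_t)\langle m_t,\widehat g_t-g_t\rangle.$$

The $\xi_t$ are martingale differences with $|\xi_t|\le2G\ell_t$, and $\ell_t$ is determined before $\widehat g_t$ is drawn. Smoothness and (3) give

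$$J_{t+1}-J_t\ge\eta_{t+1}(1-\ell_t)\langle m_t,g_t\rangle-\eta_{t+1}G^2-\tfrac L2\ell_{t+1}^2,$$

$$K_{t+1}\le(1-\ell_t)K_t+\eta_{t+1}(1-\ell_t)\langle m_t,\widehat g_t\rangle+\tfrac12\eta_{t+1}G^2.$$

By (4), $\ell_{t+1}^2\le2\ell_t^2+2\eta_t^2G^2$. Therefore

$$H_{t+1}-H_t\ge\frac{\ell_t^3}{2\eta_t}-\xi_t-L\ell_t^2-\mathcal O(t^{-3/2}).\tag{15}$$

Fix $n$. By Hoeffding's lemma, $\exp\big(\sum_{t=n}^{k-1}(\sqrt n\,\xi_t-2nG^2\ell_t^2)\big)$ is a supermartingale in $k$. By Ville's inequality, the probability that it ever exceeds $n^2$ is at most $n^{-2}$. The Borel–Cantelli lemma shows that almost surely, for all large $n$ and all $k\ge n$,

$$\sum_{t=n}^{k-1}\xi_t\le2G^2\sum_{t=n}^{k-1}\sqrt t\,\ell_t^2+\frac{2\log n}{\sqrt n}.$$

Azuma's inequality in each coordinate similarly gives $\|Z_t\|=\mathcal O(\sqrt{t\log t})$ almost surely. Fix a sample path with both properties. From here on, constants may depend on the path.

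Let $B=L+2G^2$. Separating the cases $\ell_t\ge4B\eta/t$ and $\ell_t<4B\eta/t$ gives

$$B\sqrt t\,\ell_t^2\le\frac{\ell_t^3}{4\eta_t}+16B^3\eta^2t^{-3/2}.$$

Summing (15), we obtain for all large $n$ and all $k\ge n$

$$H_k-H_n\ge\sum_{t=n}^{k-1}\frac{\ell_t^3}{4\eta_t}-\varepsilon_n,\qquad\varepsilon_n:=c\,\frac{\log n}{\sqrt n},\tag{16}$$

where $c$ is a constant.

*Step 2: convergence.* The sequence $H_t$ is bounded above, and (16) gives $\liminf_kH_k\ge H_n-\varepsilon_n$ for all large $n$. Hence $H_t$ converges to a finite limit $v$. With $\mathcal E_n=v-H_n+\varepsilon_n$, we have

$$0\le\sum_{t\ge n}\ell_t^3/\eta_t\le4\mathcal E_n.\tag{17}$$

In particular, $\sum_t\|m_t\|^3/t^3<\infty$.

The norm $\|m_k\|$ increases by at most $G$ per step. Thus $\|m_t\|\le Gt$, and $\|m_k\|\ge\|m_t\|/2$ whenever $t-\|m_t\|/(2G)\le k\le t$. It follows that

$$\frac{\|m_t\|^4}{16G\,t^3}\le\sum_{k\ge t/2}\frac{\|m_k\|^3}{k^3}\longrightarrow0.$$

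So $\|m_t\|=o(t^{3/4})$, $\ell_t=o(t^{-3/4})$ and $K_t\to0$. Hence $J_t\to v$.

Now average (6) over the $\lceil t^{3/4}\rceil$ steps starting at $t$. On these steps $\|q_k\|=o(t^{3/4})$ and $\ell_k\|m_k\|=2K_k=o(1)$, so the average gradient is $o(1)$. The parameters move a total distance $o(1)$ during these steps. Smoothness then gives $g_t\to0$.

*Step 3: the rate.* Let $n$ be large and $n\le t\le3n$. By (16),

$$\mathcal E_{4n}\le v-J_t+K_t+2\varepsilon_n,\qquad(J_t-v)_+\le K_t+\varepsilon_n.$$

We also have $K_t\lesssim n^{3/2}\ell_t^2$ and

$$\Big(\ell_t+\frac1n\Big)\big(\|m_t\|+\|Z_t\|\big)\lesssim n^{3/2}\Big(\ell_t+\frac{\sqrt{\log n}}n\Big)^2\lesssim n^{3/2}\ell_t^2+\varepsilon_n.$$

Apply Lemma 4.5, then Hölder's inequality and (17):

$$\mathcal E_{4n}\lesssim n^{3/2}\cdot\frac1n\sum_{t=n}^{3n}\ell_t^2+\varepsilon_n\lesssim n^{3/2}\big(n^{-5/2}\mathcal E_n\big)^{2/3}+\varepsilon_n.$$

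Thus $R_n=\sqrt n\,\mathcal E_n/\log n$ satisfies $R_{4n}\lesssim R_n^{2/3}+1$. As in (14), it is bounded along the powers of $4$. For such $n$ and $n\le T<4n$, (16) gives

$$v-J_T\le v-H_T\le\mathcal E_n=\mathcal O(\log T/\sqrt T).$$

Finally, $|J(\bar\theta_T)-J_T|\lesssim\ell_T=o(T^{-3/4})$. ∎

## B Proof of Lemma 4.1

Let $e$ be a unit vector in logit space. At each state its entries lie in an interval of length $\sqrt2$. Up to sign, the first three derivatives of $\tau\mapsto\log p_{z+\tau e}(a|s)$ are a centered entry, the variance and the third central moment of $e(s,\cdot)$ under the policy. They are bounded by $\sqrt2$, $1/2$ and $1/\sqrt2$.

Let $\exp\psi(\tau)$ be the probability of a feasible trajectory with $n$ actions. Its first three derivatives are $\exp\psi$ multiplied by

$$\psi',\qquad\psi'^2+\psi'',\qquad\psi'^3+3\psi'\psi''+\psi'''.$$

These factors are bounded by $\sqrt2\,n$, $\frac52n^2$ and $4\sqrt2\,n^3$. The same bounds hold for the derivatives of the expected $n$-th reward. Since $\sum_{n\ge1}\gamma^{n-1}n^k\le k!/(1-\gamma)^{k+1}$, the derivatives of $V$ are bounded by

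$$\frac{\sqrt2}{(1-\gamma)^2},\qquad\frac5{(1-\gamma)^3}\le L,\qquad\frac{24\sqrt2}{(1-\gamma)^4}\le M.$$

The bounds pass to $J$ because $\Phi$ is an isometry. ∎

## C Proof of Lemma 4.3

(a) Lemma 8 of Mei et al. [2020] states that $\|\nabla V(\Phi\theta)\|\ge\mu(\theta)\delta(\theta)$. Since $Pz^+=\Phi(\theta+\nabla J(\theta)/L)$, smoothness gives

$$V(z^+)\ge J(\theta)+\frac{\|\nabla V(z)\|^2}{2L},\qquad V(Pz^+)\le J(\theta)+\frac{3\|\nabla J(\theta)\|^2}{2L}.$$

Hence $\mu^2\delta(\theta_t)^2\le2Lb(\theta_t)+3\|g_t\|^2$. Taking the limit inferior proves (a).

(b) Write $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and let $V^z(s)$ be the value of $p_z$ from $s$. Consider any $\theta$ with $\delta(\theta)<\rho_{\min}\Delta/2$, and let $z=\Phi\theta$. At every state,

$$\Delta\cdot\big(1-p_z(a^*(s)|s)\big)\le V^*(s)-V^z(s)\le\delta(\theta)/\rho_{\min}<\Delta/2.$$

This has two consequences. First, $p_z(a^*(s)|s)>1/2$. Second, for $a\ne a^*(s)$,

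$$A^z(s,a)\le Q^*(s,a)-V^z(s)\le-\Delta(s,a)/2.$$

Suppose $\delta_\infty<\rho_{\min}\Delta/2$. By the first consequence, a positive multiple $w$ of one late iterate satisfies $\langle\phi(s,a^*(s))-\phi(s,a),w\rangle\ge1$ for all $s$ and $a\ne a^*(s)$. Fix this $w$. For large $t$, combine (1), the identity $\sum_ap_z(a|s)A^z(s,a)=0$ and the second consequence to get

$$\langle g_t,w\rangle\ge\frac1{2(1-\gamma)}\sum_{s,a}d_\rho^{z_t}(s)\,p_{z_t}(a|s)\,\Delta(s,a)=\frac{\delta(\theta_t)}2.$$

The equality is the performance difference identity. Since $g_t\to0$, we conclude that $\delta_\infty=0$. The last assertion of the lemma follows from (a). ∎

The constant $1/2$ in part (b) is sharp. In a two-armed bandit whose arms have identical features, every log-linear policy has gap exactly $\Delta/2$.
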